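\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\WS}{\mathit{WalkSAT}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{$\WS$ on XOR Formulas of Small Diameter: Rapid Mixing, Restarts and a Linear Analogue of Kingman's Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long $\WS$ remembers its initial assignment on an individual instance of $k$-XOR-SAT. We consider connected instances in which no two equations have the same variables and some variable occurs at least three times. We bound the memory by a quantity exponential in the diameter of the instance. The bound is polynomial when the diameter is bounded, and also when the diameter is logarithmic, $k$ and the degrees are bounded, and every variable occurs at least three times. No drift or expansion is assumed.

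If the instance is unsatisfiable, lazy $\WS$ mixes within this time. If it is satisfiable, restarts gain at most a factor of this size. If the expected running time is much larger than the bound, then the running time is asymptotically exponentially distributed. In that case the number of linearly independent opinions in the multiset voter model on the formula hypergraph, minus its final value, converges to a death process with rates $2^r-1$. This process takes the place that Kingman's coalescent has on graphs.
\end{abstract}

\section{Introduction}

Annihilating random walks and the voter model on a finite graph can be studied one particle at a time. Istrate, Bonchi\c{s} and Marin \cite{ibm} extended these systems to hypergraphs, where particles multiply. They showed that the extensions describe the local search algorithm $\WS$ \cite{papa} on systems of linear equations modulo two. They obtained upper bounds on the expected running time when a certain drift is favorable, and an exponential lower bound when it is not.

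This paper concerns what the algorithm does during a long run. Statistical physics predicts that on random instances it settles on a plateau, which it leaves through a rare fluctuation \cite{bhw,sm}. Experiments with variants of $\WS$ suggest that the running time on a single hard instance is exponentially distributed \cite{hs}. An individual formula, however, might have many plateaus, some much harder to leave than others. We show that \textbf{XOR formulas of small diameter have at most one}, under mild nondegeneracy conditions.

The rigorous results on $\WS$ known to us estimate the size of the running time, mostly on random formulas \cite{cf,chh,ber} or specially constructed ones \cite{ghj}. In the language of particle systems, $\WS$ on an XOR formula is \emph{cancellative} \cite{grif}. Such systems are classically known to be ergodic when every site is subject to spontaneous noise, but $\WS$ has no such noise. Without it there are convergence theorems on lattices \cite{bdd,ss}, and a related branching annihilating walk has been analyzed on the complete graph \cite{psy}. On general graphs of bounded degree, an exponential limit law is known for the contact process with large infection rate \cite{mmvy}. That proof uses monotonicity, which our process lacks. For coalescing walks and the voter model on graphs, Oliveira \cite{oliv} gave general conditions under which the limit is Kingman's coalescent. Our second theorem is the hypergraph counterpart of his result, and the limit is different.

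Section~\ref{sec:ps} poses the question and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the results and gives examples. The two theorems are proved in Sections~\ref{sec:pf1} and~\ref{sec:pf2}. The Appendix shows that an exponential dependence on the diameter is unavoidable.

\section{Problem Statement}\label{sec:ps}

An instance $\Phi$ of $k$-XOR-SAT, $k\ge2$, is a system $Ax=b$ over $\F$ with $n$ variables and $m$ equations, each containing exactly $k$ variables. As long as some equation is violated, $\WS$ picks a uniformly random violated equation and flips a uniformly random variable in it. It never restarts, and on an unsatisfiable instance it runs forever. Our question is the following.

\medskip
\noindent\textbf{Given an individual instance $\Phi$, satisfiable or not, for how many steps does a run of $\WS$ that has not found a solution depend on its initial assignment?}
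\medskip

For CNF formulas the answer can be exponential even when the diameter is bounded. Take the clauses $\neg x_i\vee x_j\vee x_l$ for all distinct $i,j,l$, together with $\neg x_1\vee\neg x_2\vee\neg x_3$ and $\neg x_4\vee\neg x_5\vee\neg x_6$. The only solution is $0$. At weights between $1$ and $2n/3$ the weight increases with probability $2/3-o(1)$. A run from weight $2n/3$ therefore needs at least $2^{2n/3-o(n)}$ expected steps, whereas Sch\"oning's restarts \cite{sch} need only $(4/3)^{n+o(n)}$.

\subsection{Other applications}

The violated equations perform an annihilating random walk on the dual hypergraph of $\Phi$ \cite{ibm}. Unsatisfiable instances correspond to walks that cannot die out, a case left for further study in that paper. The constrained triadic dynamics of social balance \cite{akr} is $\WS$ on a 3-XOR formula whose variables are the edges of a network and whose equations are its triangles. For a complete network this formula has bounded diameter.

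\section{Preliminaries}\label{sec:prelim}

Distances are measured in the bipartite \emph{incidence graph}, which joins each equation to its variables. The \emph{degree} of a variable is the number of equations containing it. A variable is \emph{branching} if its degree is at least three.

\begin{definition}
The instance $\Phi$ is \emph{admissible} if its incidence graph is connected, no two equations have the same set of variables, and some variable is branching. Let $\Delta$ be the maximum degree, $D$ the diameter, and $\rho$ the largest distance from an equation to the nearest branching variable. Put
\[
\Lambda=(km)^{\rho}\,(k\Delta)^{D}.
\]
\end{definition}

Without a branching variable, the process is an ordinary annihilating walk on a graph with loops. We always have $n\le km\le\Lambda\le(km)^{2D}$. If every equation contains a branching variable then $\rho=1$.

For an equation $v$ and a variable $j$ in it, the \emph{update} $(v,j)$ is the affine map
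\[
x\mapsto x+\big((Ax)_v+b_v\big)e_j .
\]
It flips $j$ if $v$ is violated, and it fixes every solution. A flip is \emph{legal} if the variable occurs in a violated equation.

\begin{definition}
A step of \emph{lazy $\WS$} does nothing with probability $1/2$, and otherwise applies one of the $km$ updates, chosen uniformly. We write $X_t$ for this chain, $K$ for its kernel, and $T$ for the time at which it first reaches a solution. The number $T^*$ of flips it makes is the running time of $\WS$. We write $P_x,E_x$ for a start at $x$, and $P,E$ for a uniformly random start.
\end{definition}

Put $N=2km$. Each legal flip has probability at least $1/N$, and $K(x,x)\ge1/2$. Given the sequence of flips, $T$ is a sum of $T^*$ geometric variables of mean at most $2m$. Hence $ET\le 2m\,ET^*$, and by Markov's inequality
\begin{equation}\label{eq:clock}
P(T\le4mt)\ge\tfrac12P(T^*\le t).
\end{equation}

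Suppose that $\Phi$ has a solution $z$, and drive the runs from all initial assignments by the same updates. Then $X_t=z+M_t(X_0+z)$ for a random matrix $M_t$. The update $(v,j)$ replaces row $j$ of $M_t$ by the sum of the rows of the other variables of $v$. Thus $M_t$ is the multiset voter model of \cite{ibm} on the formula hypergraph, with multiplicities read modulo two. Since $M_t$ fixes $\ker A$ pointwise,
\[
r_t:=\rank(AM_t)=\rank M_t-\dim\ker A
\]
is the number of linearly independent opinions minus its final value. On a connected graph ($k=2$), $r_t+1$ is the number of surviving opinions. The time $T_{\rm all}=\min\{t:r_t=0\}$ is the first time at which \emph{all} runs are solved. Since $P(T>t\mid M_t)=1-2^{-r_t}$, we have
\begin{equation}\label{eq:all}
\max_xP_x(T>t)\le P(T_{\rm all}>t)\le2P(T>t).
\end{equation}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:forget}
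There is an absolute constant $C$ with the following property. For every admissible $\Phi$ and every $0<\varepsilon\le1/2$ there is an integer $1\le S\le(\Lambda/\varepsilon)^C$ such that:
\begin{itemize}
\item[(i).] For all assignments $x,x'$ and every set $B$ of non-solutions,
\[
P_x(X_S\in B)\le P_{x'}(X_S\in B)+P_{x'}(T\le S)+\varepsilon .
\]
\item[(ii).] If $\Phi$ is satisfiable, then for every $x$ and every $t\ge0$,
\[
P_x(T\le S+t)\ge(1-\varepsilon)\,P(T\le t).
\]
\end{itemize}
\end{theorem}

The error in (ii) is multiplicative, so the bound is useful even when $P(T\le t)$ is exponentially small. It says that waiting $S$ steps is essentially as good as restarting.

\begin{corollary}\label{cor}
There is an absolute constant $C'$ such that, for every admissible $\Phi$:
\begin{itemize}
\item[(a).] If $\Phi$ is unsatisfiable, lazy $\WS$ has a unique stationary distribution, and its total variation mixing time is at most $\Lambda^{C'}$. From any start, $\WS$ itself, stopped after a uniformly random number of steps in $\{0,\dots,t-1\}$, is within $\Lambda^{C'}/t$ of its own stationary distribution.
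\item[(b).] If $\Phi$ is satisfiable, then
\[
\max_xE_xT^*\le\Lambda^{C'}\min_{t\ge1}\frac{t}{P(T^*\le t)} .
\]
\item[(c).] If $\Phi$ is satisfiable and $k\ge3$ is fixed, then $\max_xE_xT^*\le\Lambda^{C'}n^{O(1)}(2-2/k)^n$.
\end{itemize}
\end{corollary}

The minimum in (b) is, up to a constant factor, the cost of the best restart schedule \cite{lsz}. By (c), on admissible formulas of diameter $o(n/\log n)$, Sch\"oning's exponent holds \emph{without restarts and from every initial assignment}.

For the second theorem, let $Z_1,Z_2,\dots$ be independent exponential variables of mean one, and for $a>0$ put
\[
\mathcal R_a=\min\Big\{r\ge0:\ \sum_{i>r}\frac{Z_i}{2^i-1}\le a\Big\}.
\]
This process comes down from infinity and jumps from $r$ to $r-1$ at rate $2^r-1$.

\begin{theorem}\label{thm:limit}
Let $C$ be the constant of Theorem~\ref{thm:forget}. Consider any sequence of admissible satisfiable instances with $ET^*/\Lambda^{C+1}\to\infty$, and put $\tau=ET$. Then:
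\begin{itemize}
\item[(i).] From a uniformly random start, $T^*/ET^*$ and $T/\tau$ converge in distribution to an exponential variable of mean one.
\item[(ii).] The finite-dimensional distributions of $(r_{\lfloor a\tau\rfloor})_{a>0}$ converge to those of $(\mathcal R_a)_{a>0}$.
\item[(iii).] $T_{\rm all}/\tau$ converges in distribution to $\sum_{r\ge1}Z_r/(2^r-1)$, and
\[
\frac{ET_{\rm all}}{ET}\longrightarrow\sum_{r\ge1}\frac1{2^r-1}=1.6066\ldots,
\]
the Erd\H{o}s--Borwein constant.
\end{itemize}
\end{theorem}

In Kingman's coalescent each \emph{pair} of opinions merges at rate one. Here each \emph{nonzero linear combination} of opinions disappears at rate one, as it does for a product of uniformly random matrices.

\begin{example}
For admissible instances, $\Lambda$ is polynomial in $km$ when $D$ is bounded. It is also polynomial when $k,\Delta,\rho$ are bounded and $D=O(\log n)$. In particular, fix a bounded-degree expander with all degrees at least three and no repeated variable sets as the incidence graph. Then lazy $\WS$ mixes in polynomial time for \emph{every} unsatisfiable right-hand side $b$.
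\end{example}

\begin{example}
Fix $k\ge3$ and $\alpha>0$. Let $\Phi$ be admissible and satisfiable, with all degrees equal to $\Delta$. Suppose that every set $I$ of at most $\alpha n$ variables meets at least $\frac45\Delta|I|$ equations. Then at least $\frac35\Delta|I|$ equations meet $I$ exactly once, so distinct solutions are more than $\alpha n$ apart.

If $x$ differs from a solution on such a set $I$, then at least $\frac65\Delta|I|$ updates enlarge $I$ and at most $\Delta|I|$ shrink it. By gambler's ruin, a run started at Hamming distance $\lfloor\alpha n/3\rfloor$ from a solution takes expected time $e^{\Omega(n)}$. By \eqref{eq:all} and $ET\le2m\,ET^*$, also $ET^*=e^{\Omega(n)}$.

Theorem~\ref{thm:limit} therefore applies to the complete $k$-uniform systems, including the 5-uniform example of \cite{ibm}, since they have $D\le4$. It also applies to all such formulas of bounded degree, since their expansion forces $D=O(\log n)$. Random biregular incidence graphs with fixed $\Delta\ge6$ have this expansion with high probability \cite[Chapter~8]{ru}.
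\end{example}

\section{Proof of Theorem~\ref{thm:forget}}\label{sec:pf1}

The chain is in general neither reversible nor monotone, and we have no formula for its stationary distribution. The argument has three stages.
\begin{itemize}
\item[-] While some equation is violated, $\WS$ can imitate a spontaneous flip of any variable, at a cost $\Lambda^{-O(1)}$ in probability (Sections~\ref{sec:steer} and~\ref{sec:sim}).
\item[-] A long run contains many such imitations. Adding a much smaller number of truly spontaneous flips therefore hardly changes its law (Section~\ref{sec:add}).
\item[-] By linearity, the added flips erase the initial assignment (Section~\ref{sec:span}).
\end{itemize}

\subsection{Short sequences of legal flips}\label{sec:steer}

Sending a particle along a path and then restoring the path is a device used by Istrate \cite{ist} for walks modulo an odd number. We need a version modulo two with a bound on the number of moves.

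\begin{lemma}\label{lem:steer}
There is an absolute integer constant $C_0$ with the following property. Let $x$ violate the equation $v$. Let $x'$ differ from $x$ in at most two variables, each within distance $8$ of $v$, and let $x'$ satisfy some equation within distance $8$ of $v$. Then $x'$ can be reached from $x$ by at most $C_0\rho$ legal flips.
\end{lemma}

\begin{proof}
Choose a branching variable $a_1$ within distance $\rho$ of $v$, and a set $\Gamma$ of three equations containing it. The \emph{pattern} of an assignment is the vector in $\F^\Gamma$ marking the violated equations. The \emph{trace} of a variable is the vector marking the equations of $\Gamma$ that contain it. Flipping a variable adds its trace to the pattern.

The trace of $a_1$ is $111$. The three equations have different variable sets, so some variable $a_2$ has a nonconstant trace. Some variable $a_3$ then distinguishes the two equations that $a_2$ does not. The three traces form a basis of $\F^\Gamma$. Each class $[y]=y+\operatorname{span}(e_{a_1},e_{a_2},e_{a_3})$ thus contains exactly one assignment with each pattern. Call an assignment \emph{mixed} if its pattern is nonconstant.

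\emph{Step 1: moving within a class.} The six mixed patterns form three complementary pairs. Flipping $a_1$ is legal at each of them and exchanges the two members of a pair. A variable with nonzero trace can be legally flipped at one or both members of any pair. The result is mixed unless the trace belongs to that pair.

Applying this to $a_2$ and $a_3$, the pair containing the sum of their traces is joined in both directions to each of the other two pairs. So the six mixed members of a class can be reached from one another in at most five flips. Also, any variable with nonzero trace can be legally flipped at some mixed member of any class, with a mixed result.

\emph{Step 2: moving between classes.} Let $g_1,w_1,g_2,\dots,w_{l-1},g_l$ be a shortest path from $\Gamma$ to a variable $g_l$, so that $g_i$ is at distance $2i-1$ from $\Gamma$. Among the $g_i$, only $g_1$ has nonzero trace, and the equation $w_i$ contains only $g_i$ and $g_{i+1}$. Call $u=e_{g_1}+\dots+e_{g_l}$ a \emph{path sum}. We allow the empty sum.

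Given a class, move to a mixed member $y$ at which flipping $g_1$ is legal and has a mixed result. Now flip each $g_i$ once. Put $g_{i+1}$ before $g_i$ if $y$ violates $w_i$, and after $g_i$ otherwise. Such an order exists because every orientation of a path is acyclic. When $g_{i+1}$ is flipped, $w_i$ is violated. When $g_1$ is flipped, the pattern is still that of $y$. So all flips are legal, and we reach a mixed member of $[y+u]$ in at most $l+5$ flips.

Every unit vector $e_{g_l}$ is the sum of two path sums, so it too can be added to a class in $O(l)$ flips.

\emph{Step 3: leaving $x$.} Let $g_1,w_1,\dots,g_l,w_l$ be a shortest path from $\Gamma$ to a nearest equation violated by $x$, and let $u$ be its path sum. The path is empty if that equation lies in $\Gamma$. Flipping $g_l,\dots,g_1$ in this order is legal and leaves a nonzero pattern. If the pattern is $111$, flip $a_2$. We have reached a mixed member of $[x+u]$.

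\emph{Step 4: arriving at $x'$.} Now let $g_1,w_1,\dots,g_l,w_l$ be a shortest path from $\Gamma$ to a nearest equation satisfied by $x'$, with path sum $u'$. Flipping $g_1,\dots,g_l$ in this order leads from $x'+u'$ to $x'$. Each flip is legal, since $w_i$ is satisfied just after $g_i$ is flipped and hence violated just before. The pattern of $x'+u'$ is not $111$. If it is $000$, then $x'+u'$ is reached from the mixed assignment $x'+u'+e_{a_2}$ by a legal flip. So $x'$ can be reached from a mixed member of $[x'+u']$.

Finally, Step 2 leads from $[x+u]$ through $[x]$ and $[x']$ to $[x'+u']$. This uses at most six path sums. All paths in the proof stay within distance $\rho+9$ of $\Gamma$, so the total number of flips is $O(\rho)$.
\end{proof}

\subsection{Imitating spontaneous flips}\label{sec:sim}

\begin{lemma}\label{lem:sim}
There are an integer $L\le\Lambda^{O(1)}$, a number $p$ with $\Lambda^{-O(1)}\le p\le1/2$, and random affine maps $G_1,\dots,G_n$ fixing every solution, such that
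\[
K^L(x,y)\ge p\,\Pr[G_j(x)+\xi e_j=y]
\]
for every variable $j$, every $\xi\in\{0,1\}$, every non-solution $x$ and every $y$. The implied constants are absolute.
\end{lemma}

\begin{proof}
Put $\ell=\lceil m/\Delta\rceil\le2m/\Delta$, $t_0=\ell D$ and $L=t_0+C_0\rho+D+1$. A trajectory can be lengthened by idle steps, losing at most a factor $2$ in probability for each.

If $j$ occurs in every equation, let $G_j$ be the identity. Then $t_0=D$, and $x+e_j$ satisfies every equation that $x$ violates. By Lemma~\ref{lem:steer}, the inequality holds with $p=N^{-C_0\rho}2^{-L}$.

Otherwise, fix an equation $v_j$ at distance $3$ from $j$ and a variable $i_j$ in it. Let $G_j$ consist of $t_0$ lazy steps followed by the update $(v_j,i_j)$. For $\xi=0$ the inequality holds with $p=2^{-(L-t_0)}/N$.

Let $\xi=1$. We will turn each trajectory $x=x_0,\dots,x_{t_0}$ of the lazy chain into a family of trajectories of length $L$ from $x$ to $G_j(x)+e_j$. Put $\beta(s)=\lceil(t_0-s)/\ell\rceil$, which decreases from $D$ to $0$. Let $s$ be the last time at which $x_s$ violates an equation within distance $\beta(s)+3$ of $j$, and let $v$ be such an equation. Time $0$ qualifies, so $s$ exists.

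\emph{Case $s=t_0$.} The target differs from $x_{t_0}$ only in $j$ and possibly $i_j$, and it satisfies $v_j$. These all lie within distance $7$ of $v$. Append the flips given by Lemma~\ref{lem:steer}, followed by idle steps.

\emph{Case $s<t_0$.} By the choice of $s$,
\begin{equation}\label{eq:quiet}
\text{for $t>s$, the assignment $x_t$ satisfies every equation within distance $\beta(t)+3$ of $j$.}
\end{equation}
In particular the final update does nothing, and the target is $x_{t_0}+e_j$. We create a small perturbation near $v$ and carry it to $j$ through the region \eqref{eq:quiet}.

Let $j=g_0,w_1,g_1,\dots,w_h,g_h,w_{h+1}=v$ be a shortest path, fixed in advance for each $v$. Define
\[
u_{2i}=e_{g_i},\qquad u_{2i-1}=e_{g_{i-1}}+e_{g_i},\qquad q=\max(2h-4,0).
\]
Since $2h+1\le\beta(s)+3\le\beta(s+1)+4$, either $q=0$ or $q<\beta(s+1)$.

\emph{Creating the perturbation.} We follow the original trajectory up to $x_s$ and then go to $x_{s+1}+u_q$. By \eqref{eq:quiet}, this assignment satisfies $v_j$ if $q=0$, and $w_h$ if $q>0$. In either case that equation, and the variable $g_{q/2}$, lie within distance $8$ of $v$. If $x_{s+1}$ violates $v$, keep the step to $x_{s+1}$ and apply Lemma~\ref{lem:steer} from there. Otherwise that step flipped a variable of $v$, and we apply Lemma~\ref{lem:steer} directly from $x_s$.

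\emph{Carrying the perturbation.} For each $l=1,\dots,q$ choose one of the $\ell$ times $t$ with $\beta(t)=l$, and call it $t_l$. All these times exceed $s+1$. There are $\ell^q$ such \emph{schedules}. From time $s+1$ on, repeat the steps of the original trajectory. At time $t_l$, insert the flip that changes the perturbation from $u_l$ to $u_{l-1}$. The trajectory ends at $x_{t_0}+u_0=x_{t_0}+e_j$, and we pad it to length $L$.

Every state in this phase has the form $x_t+u_l$ with $t>s$ and $l\le\beta(t)$. The equations affected by $u_l$ lie within distance $l+2$ of $j$, so $x_t$ satisfies them. This has three consequences.
\begin{itemize}
\item[-] The inserted flips are legal. From $u_{2i}$ we flip $g_{i-1}$, which lies in the violated equation $w_i$. From $u_{2i-1}$ we flip $g_i$, which lies in the violated equation $w_{i+1}$.
\item[-] Every equation violated by $x_t$ is violated by $x_t+u_l$. So each original flip is at least as likely as before.
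\item[-] At most $2\Delta$ further equations are violated, so the probability of an idle step falls by at most $\Delta/m$. As it always lies in $[1/2,1]$, it is multiplied by at least $\max(1/2,1-2\Delta/m)\ge e^{-4\Delta/m}$.
\end{itemize}

\emph{Counting.} Put $q=0$ in the first case. In both cases, the total probability of the new trajectories is at least the probability of the original one multiplied by
\[
N^{-C_0\rho}\,(\ell/N)^q\,e^{-4\Delta t_0/m}\,2^{-(C_0\rho+D+2)} .
\]
This factor is at least $\Lambda^{-O(1)}$, because $\ell/N\ge1/(2k\Delta)$, $q\le D$ and $\Delta t_0/m\le2D$.

It remains to bound how often one new trajectory is produced. Record $s$, $v$, the number of flips supplied by Lemma~\ref{lem:steer}, and whether the step to $x_{s+1}$ was kept. There are at most $2(t_0+1)m(C_0\rho+1)\le\Lambda^{O(1)}$ records. The record and the new trajectory determine the original trajectory and the schedule. Indeed, at an original time $t>s$, an inserted flip concerns a variable within distance $\beta(t)+1$ of $j$. By \eqref{eq:quiet}, an original flip concerns a variable at distance at least $\beta(t)+3$. So the two kinds can be told apart by reading from left to right. Summing over the original trajectories with target $y$ proves the lemma.
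\end{proof}

\subsection{Adding noise hardly changes the law}\label{sec:add}

Let $Q=K^L$. Let $W$ be the kernel of $x\mapsto G_j(x)+\xi e_j$, where the variable $j$ and the bit $\xi$ are uniform and independent. Set
\[
\theta=\frac{\varepsilon}{8},\qquad \kappa=\Big\lceil2n+\ln\frac1\theta\Big\rceil,\qquad
R=\Big\lceil\Big(\frac{8n\kappa^2}{p\theta}\Big)^2\Big\rceil,\qquad \eta=\frac{2n\kappa}{R},\qquad S=RL.
\]
Then $S\le(\Lambda/\varepsilon)^C$ for an absolute constant $C$. The \emph{noisy chain} has kernel $\widetilde Q=(1-\eta)Q+\eta W$. We call its steps \emph{rounds}, and a round is \emph{noisy} if it uses $W$. Let $\widehat Q$ be the kernel of the noisy chain stopped at solutions.

The next comparison is in the spirit of the zero--two law \cite{os}.

\begin{lemma}\label{lem:compare}
For every $\varphi:\F^n\to[0,1]$ we have, pointwise,
\[
\widehat Q^R\varphi\le(1+2\theta)\,Q^R\varphi+\theta2^{-n}
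\qquad\text{and}\qquad
|\widehat Q^R\varphi-Q^R\varphi|\le3\theta .
\]
\end{lemma}

\begin{proof}
Let $\widehat W$ agree with $W$ at non-solutions and stay put at solutions. By Lemma~\ref{lem:sim}, $Q=p\widehat W+(1-p)Q'$ for some stochastic kernel $Q'$. Hence
\[
\widehat Q=(1-\eta)Q+\eta\widehat W=p'\widehat W+(1-p')Q',\qquad p'=p+\eta(1-p).
\]
Both $Q^R$ and $\widehat Q^R$ are mixtures of words of length $R$ in $\widehat W$ and $Q'$. For a word with $Y$ letters $\widehat W$, the ratio of its two weights is
\[
\Big(1+\frac{\eta(1-p)}p\Big)^{Y}(1-\eta)^{R-Y}\le\exp\Big(\frac\eta p(Y-pR)\Big).
\]
By Hoeffding's inequality, the words with $Y>p'R+\sqrt{\kappa R}$ have total weight at most $e^{-2\kappa}\le\theta2^{-n}$ in $\widehat Q^R$. For the other words the exponent is at most
\[
\frac\eta p\big(\eta R+\sqrt{\kappa R}\big)=\frac{4n^2\kappa^2}{pR}+\frac{2n\kappa^{3/2}}{p\sqrt R}\le\theta .
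\]
As $e^\theta\le1+2\theta$, the first inequality follows. Applying it to $\varphi$ and to $1-\varphi$ gives the second.
\end{proof}

\subsection{Noise erases the initial assignment}\label{sec:span}

Run the noisy chain for $R$ rounds, and condition on all its random choices except the bits $\xi$. Let $F$ be the affine map obtained by setting these bits to zero. It fixes every solution. Let $H_i$ be the linear part of the composition of rounds $i+1,\dots,R$. The final state from $x$ is
\[
F(x)+\sum_{i\text{ noisy}}\xi_iH_ie_{j_i}.
\]
It is uniform on $F(x)+V$, where $V$ is the span of the vectors $H_ie_{j_i}$ over the noisy rounds.

\begin{lemma}\label{lem:span}
With probability at least $1-\theta$ we have $\im H_0\subseteq V$. On this event the coset $F(x)+V$ does not depend on $x$.
\end{lemma}

\begin{proof}
Let $V_i$ be the span of the vectors contributed by the noisy rounds after round $i$. Since $\im H_0\subseteq\im H_i$ and $V_i\subseteq V$, failure implies $\im H_i\not\subseteq V_i$ for every $i$.

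Reveal the rounds from last to first. If $\im H_i\not\subseteq V_i$, then some column of $H_i$ lies outside $V_i$. Round $i$ is noisy and selects that column with probability $\eta/n$, in which case $\dim V_{i-1}=\dim V_i+1$. Therefore
\[
E\big[2^{-\dim V};\text{ failure}\big]\le\Big(1-\frac\eta{2n}\Big)^R\le e^{-\kappa},
\]
and failure has probability at most $2^ne^{-\kappa}\le\theta$. The last assertion holds because $F(x)+F(x')\in\im H_0$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:forget}}

Let $\Sigma$ be the set of solutions.

(i). Apply in turn Lemma~\ref{lem:compare}, the definition of the stopped chain, Lemma~\ref{lem:span}, the definition again, and Lemma~\ref{lem:compare} again:
\begin{align*}
Q^R(x,B)&\le\widehat Q^R(x,B)+3\theta\le\widetilde Q^R(x,B)+3\theta\le\widetilde Q^R(x',B)+4\theta\\
&\le\widehat Q^R(x',B\cup\Sigma)+4\theta\le Q^R(x',B\cup\Sigma)+7\theta .
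\end{align*}

(ii). Fix $z\in\Sigma$. Put $\varphi(y)=P_y(T\le t)$ and $\bar\varphi=P(T\le t)\ge2^{-n}$. On the event of Lemma~\ref{lem:span}, the noisy chain ends uniformly on $F(z)+V=z+V$.

Given the next $t$ updates, the assignments that they solve form the set $z+\ker(AM_t)$. The density of a subspace within $V$ is at least its density within $\F^n$. So the average of $\varphi$ over $z+V$ is at least $\bar\varphi$, and $\widetilde Q^R\varphi(x)\ge(1-\theta)\bar\varphi$.

Since $\varphi=1$ on $\Sigma$, stopping can only increase this expectation. Lemma~\ref{lem:compare} now gives
\[
P_x(T\le S+t)=Q^R\varphi(x)\ge\frac{(1-\theta)\bar\varphi-\theta2^{-n}}{1+2\theta}\ge(1-4\theta)\bar\varphi .
\]
This proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\varepsilon=1/2$.

(a). By Theorem~\ref{thm:forget}(i), any two rows of $K^S$ are within total variation distance $1/2$. So there is a unique stationary law $\pi$, and the distance to it at time $t$ is at most $2^{-\lfloor t/S\rfloor}$.

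Let $J$ be the kernel of $\WS$. Then $I-K=\sigma\,(I-J)$, where $\sigma(x)\in(0,1/2]$ is the probability of a flip at $x$. The law $\pi^*\propto\pi\sigma$ is stationary for $J$. Given $\varphi:\F^n\to[0,1]$, the function $\psi=\sigma\cdot(\varphi-\pi^*\varphi)$ has $\pi\psi=0$ and $|\psi|\le1/2$. Thus $\chi=\sum_{t\ge0}K^t\psi$ satisfies $|\chi|\le2S$ and $(I-J)\chi=\varphi-\pi^*\varphi$. Telescoping gives
\[
\Big|\frac1t\sum_{i<t}J^i\varphi-\pi^*\varphi\Big|\le\frac{4S}t .
\]

(b). Apply Theorem~\ref{thm:forget}(ii) to consecutive blocks of $S+t$ steps. For any $\varepsilon\le1/2$ this gives
\begin{equation}\label{eq:block}
\max_xE_xT\le\frac{2(S+t)}{P(T\le t)} .
\end{equation}
Replacing $t$ by $4mt$ and using \eqref{eq:clock}, we get $E_xT^*\le4(S+4m)\,t/P(T^*\le t)$ for $t\ge1$.

(c). Sch\"oning \cite{sch} shows that a walk from a uniform start, each step of which approaches a fixed solution with probability at least $1/k$, succeeds within $3n$ steps with probability at least $n^{-O(1)}(2-2/k)^{-n}$. This applies here, because a violated equation contains a variable on which the current assignment differs from that solution. Take $t=3n$ in (b).
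\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:pf2}

We first show that every unsolved run succeeds at almost the same constant rate. We then show that two different runs rarely succeed together. Oliveira \cite{oliv} uses this two-step scheme for meeting times on graphs. Here the first step rests on Theorem~\ref{thm:forget} and the second on a correlation inequality.

Since $m\le\Lambda$, the hypothesis lets us choose $\varepsilon\to0$ so slowly that $mS=o(ET^*)$. Note that $ET^*\le\tau$.

\subsection{Loss of memory}

Let $\Theta$ be either $T$ or $T^*$. In both cases $\Theta$ is the final value of a counter that grows by at most one per lazy step. Let $Y_t$ be the assignment at the moment the counter reaches $t$. Put
\[
f(w)=P(\Theta>w),\qquad f_y(w)=P_y(\Theta>w),\qquad \delta=\varepsilon+P(\Theta\le4S).
\]
By \eqref{eq:clock} and \eqref{eq:block}, $P(\Theta\le4S)\le2P(T\le16mS)\le68mS/\tau$. Hence $\delta\to0$.

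\begin{lemma}\label{lem:hazard}
For all integers $t\ge0$ and $w\ge S$:
\begin{itemize}
\item[(a).] $P(t<\Theta\le t+2S)\le2\delta$.
\item[(b).] $f(w)-3\delta-P_y(\Theta\le S)\le f_y(w)\le f(w)+3\delta$ for every $y$.
\item[(c).] $E\big[\,|f_{Y_t}(w)-f(w)|\,;\ \Theta>t\big]\le5\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi:\F^n\to[0,1]$ vanish on solutions. Apply Theorem~\ref{thm:forget}(i) to the level sets of $\varphi$, and average over $x'$ or over $x$. Since $\Theta\le T$, we get
\begin{equation}\label{eq:two}
E_y\varphi(X_S)\le E\varphi(X_S)+\delta,\qquad
E\varphi(X_S)\le E_y\varphi(X_S)+P_y(\Theta\le S)+\delta .
\end{equation}

(a). For $t<S$ this follows from the definition of $\delta$. For $t\ge S$, condition on $Y_{t-S}=y$ and take $\varphi(y')=P_{y'}(0<\Theta\le3S)$. Then
\[
P_y(S<\Theta\le3S)\le E_y\varphi(X_S)\le E\varphi(X_S)+\delta\le P(\Theta\le4S)+\delta\le2\delta .
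\]

(b). The counter grows by at most $S$ in $S$ lazy steps, so $f_y(w'+S)\le E_yf_{X_S}(w')\le f_y(w')$ for all $w'\ge0$. Combining this with \eqref{eq:two} gives
\[
f(w+S)-\delta-P_y(\Theta\le S)\le f_y(w)\le f(w-S)+\delta .
\]
By (a), both $f(w-S)$ and $f(w+S)$ are within $2\delta$ of $f(w)$.

(c). By (b), the expectation is at most $3\delta+P(t<\Theta\le t+S)\le5\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(i)]
By Lemma~\ref{lem:hazard}(c), $|f(t+w)-f(t)f(w)|\le5\delta$ whenever $w\ge S$. Pass to a subsequence along which $f(\lfloor aE\Theta\rfloor)$ converges for every rational $a>0$. By Lemma~\ref{lem:hazard}(a), rounding does not affect the limit. The limit is nonincreasing and multiplicative, so it equals $e^{-\lambda a}$ for some $\lambda\in[0,\infty]$.

By Markov's inequality and Lemma~\ref{lem:hazard}(b), eventually $\max_yf_y(\lfloor4E\Theta\rfloor)\le1/2$. Hence $\Theta/E\Theta$ has uniformly exponential tails. Its mean is one, so $\lambda=1$.
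\end{proof}

\subsection{A correlation inequality for three runs}

Let $\Pi_w$ be a Poisson variable of mean $w$, independent of the updates, and put $h_w(y)=P_y(T\le\Pi_w)$. The next lemma is a relative of Finner's inequality \cite{fin}. We prove it by the semigroup method used for Brascamp--Lieb inequalities \cite{bclm}.

\begin{lemma}\label{lem:three}
Suppose that $y_1+y_2+y_3$ is a solution, and drive the runs from $y_1,y_2,y_3$ by the same updates. The probability that all three are solved after $\Pi_w$ steps is at most
\[
\big(h_w(y_1)\,h_w(y_2)\,h_w(y_3)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Each equation is violated by none or exactly two of the three assignments. So each update changes none or exactly two of them, and it preserves their sum.

Perform the steps at the times of a Poisson process of rate one. Let $\mathcal L$ and $\mathcal L_3$ be the generators for one run and for the triple. For $\zeta>0$ put $\phi_s=h_s+\zeta$, so that $\partial_s\phi_s=\mathcal L\phi_s$, and let $\Psi_s=\prod_{i=1}^3\phi_s(y_i)^{1/2}$.

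An update that multiplies two of the values $\phi_s(y_i)$ by $c$ and $c'$ multiplies $\Psi_s$ by $\sqrt{cc'}$. We have $\sqrt{cc'}-1\le\frac12(c-1)+\frac12(c'-1)$. Summing over updates,
\[
\mathcal L_3\Psi_s\le\frac{\Psi_s}2\sum_{i=1}^3\frac{\mathcal L\phi_s(y_i)}{\phi_s(y_i)}=\partial_s\Psi_s .
\]
Hence $\Psi_{w-t}$, evaluated along the triple at time $t$, is a supermartingale on $[0,w]$. Its final value is nonnegative, and it is at least one if all three runs are solved. Let $\zeta\to0$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:limit}}

(ii). Fix $d\ge1$ and a solution $z$. Let $U_1,\dots,U_d$ be independent uniform vectors. For $c\in\F^d$, start \emph{run $c$} from $z+\sum_ic_iU_i$, which is uniform if $c\ne0$. All runs use the same updates. The runs solved at time $t$ form a subspace $\mathcal V_t\subseteq\F^d$. Its codimension $r_t^{(d)}$ is the dimension of the span of the vectors $AM_tU_i$. Runs in the same coset of $\mathcal V_t$ violate the same equations from time $t$ on. By part (i), $r^{(d)}_0=d$ with probability $1-o(1)$.

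Fix $0<\gamma<1$, put $w=\lfloor\gamma\tau\rfloor$, and let $t=iw$ for a fixed integer $i\ge0$. Apply Lemma~\ref{lem:hazard}(c) with $\Theta=T$ to each run, and use part (i). With probability $1-o(1)$, the history up to time $t$ is such that every unsolved run is solved
\begin{itemize}
\item[-] within the next $w$ steps with conditional probability $1-e^{-\gamma}+o(1)$, and
\item[-] within the next $3w$ steps with conditional probability at most $3\gamma+o(1)$.
\end{itemize}

Consider such a history, and let $c,c'$ lie in different nonzero cosets of $\mathcal V_t$. The runs $c$, $c'$ and $c+c'$ are unsolved, and their current assignments sum to $z$. If the first two become solved, so does the third. Since $w\le\Pi_{2w}\le3w$ with probability $1-o(1)$, Lemma~\ref{lem:three} shows that this happens within $w$ steps with probability at most $(3\gamma)^{3/2}+o(1)$.

If $r_t^{(d)}=r$, there are $2^r-1$ nonzero cosets. By the Bonferroni inequalities, during the next $w$ steps $r^{(d)}$ drops by exactly one with probability
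\[
(2^r-1)\gamma+O_d(\gamma^{3/2})+o(1),
\]
and by more than one with probability $O_d(\gamma^{3/2})+o(1)$.

Let $\mathcal R^{(d)}$ be the death process with rates $2^r-1$ started from $d$. It obeys the same estimates over a time interval of length $\gamma$. So the two processes can be coupled on the first $\lceil a/\gamma\rceil+1$ intervals with failure probability $O_{d,a}(\gamma^{1/2})+o(1)$. Both are monotone, and $\mathcal R^{(d)}$ jumps in a given interval with probability $O_d(\gamma)$. Letting $\gamma\to0$, the finite-dimensional distributions of $r^{(d)}_{\lfloor a\tau\rfloor}$ converge to those of $\mathcal R_a^{(d)}$.

It remains to remove $d$, which we take to be even. Given $M_t$, the vectors $AM_tU_i$ are independent and uniform in a space of dimension $r_t$. Their images span a fixed quotient of dimension $\min(r_t,d/2)$ except with probability at most $2^{-d/2}$. Since $r_t^{(d)}\le r_t$, it follows that
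\[
\Pr\big[r^{(d)}_t\ne r_t\big]\le2^{-d/2}+\Pr\big[r^{(d)}_t\ge d/2\big].
\]
Construct $\mathcal R^{(d)}$ from $Z_1,\dots,Z_d$. Then $\mathcal R^{(d)}_a\le\mathcal R_a<\infty$, and $\mathcal R^{(d)}_a\to\mathcal R_a$ almost surely for each $a>0$. At $t=\lfloor a\tau\rfloor$, the limit of the right-hand side is therefore at most $2^{-d/2}+\Pr[\mathcal R_a\ge d/2]$. Letting $d\to\infty$ proves (ii).

(iii). The events $\{T_{\rm all}\le a\tau\}$ and $\{r_{\lfloor a\tau\rfloor}=0\}$ coincide, so (ii) gives convergence in distribution. By \eqref{eq:all} and the tail bound in the proof of (i), $T_{\rm all}/\tau$ is uniformly integrable. Hence the means converge as well. \qed

\section{Conclusions}

On an admissible XOR formula of small diameter, $\WS$ generates enough noise to forget its initial assignment. When it is slow, the cause is that solutions are rarely reached from a single plateau. Once the running time is much longer than the time needed to forget, the structure of the formula affects the limit laws only through their time scale.

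We leave two questions open. The first is whether the factor $(km)^\rho$ in $\Lambda$ can be replaced by $km$. It comes from regions with no branching variable, where particles cannot multiply. The second is whether Theorem~\ref{thm:forget} holds with polynomial $S$ for all admissible translation-invariant formulas on tori. The example in the Appendix shows that the diameter matters in general, but that example is not translation invariant.

\section*{Appendix}
\subsection*{The dependence on the diameter is necessary}

\begin{proposition}
Fix $k\ge3$. For every $h\ge2$ there is an admissible unsatisfiable instance with $O(h)$ variables, bounded degrees and $D\le2h+4$ that has the following property. There are two assignments from which the laws of $X_t$ are at total variation distance at least $1/2$ for all $t\le(k-1)^{h-1}$.
\end{proposition}

\begin{proof}
Take one equation for each $k$-subset of $k+2$ variables. There are more equations than variables, so the right-hand sides can be chosen inconsistently. Let $y_0$ be one of these variables. For $i=1,\dots,h$, add an equation $v_i$ containing $y_{i-1}$, a new variable $y_i$, and $k-2$ new variables that occur nowhere else.

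Start from any assignment satisfying $v_1,\dots,v_h$. Let $p_i(t)$ be the probability that $X_t$ violates $v_i$, and put $p_{h+1}=0$. For $2\le i\le h$,
\[
p_i(t+1)\le\Big(1-\frac kN\Big)p_i(t)+\frac{p_{i-1}(t)+p_{i+1}(t)}N .
\]
Since $(k-1)+(k-1)^{-1}\le k$ and $p_1\le1$, induction on $t$ gives $p_i(t)\le(k-1)^{1-i}$. So $y_h$ is flipped during the first $(k-1)^{h-1}$ steps with probability at most $1/N\le1/4$. Now compare one such start having $y_h=0$ with another having $y_h=1$.
\end{proof}

\end{document}
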